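\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof of the Splitting Augmented Lagrangian
Method for Low Multilinear-Rank Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Yang, Huang and Li showed that their splitting augmented
Lagrangian method for tensor recovery converges to an optimal solution
when the penalty parameters are nondecreasing and their reciprocals have
a divergent sum. This paper derives the theorem from one orthogonal
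decomposition and one convergent subsequence. The main observation is
that a suitable cluster point of the \emph{scaled} multipliers produces
an exact Lagrange multiplier for every value of the penalty parameter.
As a result, the proof needs no bound on the multipliers and does not
distinguish bounded from unbounded penalties. It also remains valid when
the sum of nuclear norms is replaced by any closed proper convex function
for which the optimality conditions have a solution.

\medskip
\noindent\textbf{Keywords:} Tensor recovery; augmented Lagrangian method;
unbounded penalty parameter; Fej\'er monotonicity

\medskip
\noindent\textbf{AMS subject classifications:} 90C25, 65K05
\end{abstract}

\section{Introduction}

Multi-way data, such as color images and videos, can often be modeled by
tensors whose unfoldings have low rank. A standard convex model for
recovering such a tensor $\X\in\mathbb{R}^{n_1\times\cdots\times n_N}$
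from linear measurements is
\begin{equation}\label{model}
\min_{\X}\ \sum_{i=1}^N\|X_{(i)}\|_*\quad\text{s.t.}\quad
\mathscr{A}(\X)=\mathbf{b},
\end{equation}
where $X_{(i)}$ is the mode-$i$ unfolding of $\X$ and $\|\cdot\|_*$ is
the nuclear norm; see Liu \textit{et al.} \cite{LMWY} and Gandy
\textit{et al.} \cite{GRY}. Yang \textit{et al.} \cite{YHL} proposed a
splitting augmented Lagrangian method (SALM) for \eqref{model}. Their main
result \cite[Theorem 5.1]{YHL} says that the primal iterates converge to an
optimal solution if the penalty parameters $\beta^k$ are nondecreasing and
$\sum_k1/\beta^k=+\infty$.

When $\beta^k$ is constant, SALM is an instance of the method of partial
inverses of Spingarn \cite{Sp}, in the scaled form of Mahey \textit{et al.}
\cite{MOT}. When $\{\beta^k\}$ is nondecreasing and bounded, convergence
follows from the analysis of non-stationary Douglas--Rachford splitting by
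Lorenz and Tran-Dinh \cite[Theorem 3.1]{LT}; see also Atenas
\textit{et al.} \cite{ABDT}. These results do not cover
$\beta^k\to+\infty$. Pedregosa and Gidel \cite[Theorem 2]{PG} allowed
nonincreasing stepsizes $1/\beta^k$ in a more general scheme, but their
estimate concerns averaged iterates. The conditions on $\beta^k$ used in
\cite{YHL} go back to Lin \textit{et al.} \cite[Theorem 2]{LCM}, who treated
robust principal component analysis. For a linearized method, Lin, Liu and
Li \cite[Theorems 1 and 2]{LLL} gave one theorem for bounded penalties and
another, assuming bounded subgradients, for possibly unbounded ones.

The difficulty with unbounded penalties is the following. A weighted
distance from the iterates to each primal-dual solution is nonincreasing,
and one would like to finish by applying this fact at a cluster point.
However, when $\beta^k\to+\infty$, the usual estimates do not show that a
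cluster point of the multipliers is a dual solution. The analyses in
\cite{LCM,YHL} rely at this stage on the boundedness of the subgradients of
a norm.

In this paper, we take a cluster point of the scaled multipliers, which are
bounded automatically. From it we construct a family of exact dual
solutions, one for each iteration, and convergence follows from a single
chain of inequalities. To our knowledge this step is new. The other
ingredients are known. The weighted distance, and the use of
$\sum_k1/\beta^k=+\infty$ to select a subsequence, come from
\cite{LCM,YHL}. The orthogonal decomposition, which reduces the descent
estimate to the Pythagorean theorem, is the one underlying \cite{Sp,MOT}.

Section 2 fixes the notation. Sections 3 and 4 state the problem and the
method in a product space. Section 5 contains the whole convergence
argument, and Section 6 concludes.

\section{Notation and Preliminaries}

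Let $\T:=\mathbb{R}^{n_1\times\cdots\times n_N}$. Both $\T$ and the product
$\T^N$ carry the entrywise inner product, with norm $\|\cdot\|$. Elements
of $\T^N$ are written as lowercase letters. The unfolding
$\X\mapsto X_{(i)}$ arranges the mode-$i$ fibers of $\X$ as the columns of
a matrix. It is a linear isometry, with inverse $\mathrm{refold}_i$. We
write $\Pi_S$ for the projection onto an affine set $S$. For a convex
function $g$, the inclusion $v\in\partial g(z)$ means that
$g(y)\ge g(z)+\ip{v}{y-z}$ for all $y$.

For $\tau>0$, the shrinkage operator $\mathcal{D}_\tau$ replaces each
singular value $\sigma$ of a matrix by $\max\{\sigma-\tau,0\}$. By
\cite[Theorem 2.1]{CCS}, $\mathcal{D}_\tau(W)$ minimizes
$\tau\|Y\|_*+\frac12\|Y-W\|_F^2$ over $Y$, that is,
\begin{equation}\label{svt}
Y=\mathcal{D}_\tau(W)\quad\Longrightarrow\quad
(W-Y)/\tau\in\partial\|\cdot\|_*(Y).
\end{equation}

\section{The Tensor Recovery Problem}

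Let $\mathscr{A}:\T\to\mathbb{R}^p$ be linear, and assume throughout that
$\B:=\{\X\in\T:\mathscr{A}(\X)=\mathbf{b}\}$ is nonempty. The split form of
\eqref{model} considered in \cite{YHL} is
\begin{equation}\label{split}
\min_{\X\in\B,\ \Y_i\in\T}\ \sum_{i=1}^N\|Y_{i,(i)}\|_*
\quad\text{s.t.}\quad \Y_i=\X,\quad i=1,\dots,N,
\end{equation}
where $Y_{i,(i)}$ is the mode-$i$ unfolding of $\Y_i$. For
$y=(\Y_1,\dots,\Y_N)\in\T^N$, put
\[
g(y):=\sum_{i=1}^N\|Y_{i,(i)}\|_*,\qquad
C:=\{(\X,\dots,\X):\X\in\B\}.
\]
Then \eqref{split} is the minimization of $g$ over the affine set $C$. Let
$L$ be the subspace parallel to $C$, and let $P$ and $Q=I-P$ be the
orthogonal projections onto $L$ and $L^\perp$. We call $(z,v)$ a
\emph{KKT pair} if
\[
z\in C,\qquad v\in L^\perp,\qquad v\in\partial g(z).
\]
In this case $z$ is optimal, because $g(y)\ge g(z)+\ip{v}{y-z}=g(z)$ for
all $y\in C$.

The existence of a KKT pair is a standing assumption in \cite{YHL}, where
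the multiplier is $-v$. In fact it always holds. The norm $g$ attains its
minimum over $C$ at some $z$, and at a minimizer over a convex set a finite
convex function has a subgradient $v$ such that $-v$ is normal to the set
\cite[Theorem 27.4]{R}.

\section{The Splitting Augmented Lagrangian Method}

Given arbitrary $\Y_i^0,\Lambda_i^0\in\T$ and parameters $\beta^k>0$, SALM
\cite[Algorithm 2]{YHL} computes, for $k\ge0$ and $i=1,\dots,N$,
\begin{align*}
\X^{k+1}&=\Pi_{\B}\Big(\frac1N\sum_{j=1}^N
   \big(\Y_j^k+\Lambda_j^k/\beta^k\big)\Big),\\
\Y_i^{k+1}&=\mathrm{refold}_i\Big(\mathcal{D}_{1/\beta^k}
   \big(X^{k+1}_{(i)}-\Lambda^k_{i,(i)}/\beta^k\big)\Big),\\
\Lambda_i^{k+1}&=\Lambda_i^k-\beta^k(\X^{k+1}-\Y_i^{k+1}).
\end{align*}
The parameters $\beta^k$ may be produced by any rule. Set
\[
t_k:=1/\beta^k,\quad x^k:=(\X^k,\dots,\X^k),\quad
y^k:=(\Y_1^k,\dots,\Y_N^k),\quad u^k:=-(\Lambda_1^k,\dots,\Lambda_N^k).
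\]
In this notation the iterates satisfy
\begin{equation}\label{iter}
x^{k+1}=\Pi_C(y^k-t_ku^k),\qquad
y^{k+1}+t_ku^{k+1}=x^{k+1}+t_ku^k,\qquad
u^{k+1}\in\partial g(y^{k+1}).
\end{equation}
Indeed, if $\bar\Z$ is the mean of $\Z_1,\dots,\Z_N$, then
$\sum_i\|\X-\Z_i\|^2-N\|\X-\bar\Z\|^2$ does not depend on $\X$. Hence
$\Pi_C(\Z_1,\dots,\Z_N)$ consists of $N$ copies of $\Pi_\B(\bar\Z)$, which
gives the first relation. The second is the multiplier update. The third
follows from the second and \eqref{svt}, applied in each component.

\section{Convergence Results}

For a KKT pair $(z,v)$, define
\begin{gather*}
h(y):=g(y)-g(z)-\ip{v}{y-z},\\
w^k:=t_k(u^k-v),\qquad E_k(z,v):=\|y^k-z\|^2+\|w^k\|^2.
\end{gather*}
Then $h\ge0$ and $h(z)=0$, and the inclusion in \eqref{iter} reads
\begin{equation}\label{sub}
\ip{u^k-v}{y-y^k}\le h(y)-h(y^k)\qquad\text{for all } y\in\T^N,\ k\ge1.
\end{equation}

\begin{lemma}\label{descent}
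If $\{\beta^k\}$ is nondecreasing, then for every KKT pair $(z,v)$ and
every $k\ge0$,
\[
E_{k+1}(z,v)+2t_kh(y^{k+1})\le E_k(z,v)-\|Q(y^k-z)\|^2-\|Pw^k\|^2 .
\]
\end{lemma}

\begin{proof}
Since $C=z+L$ and $Pv=0$, the first relation in \eqref{iter} is
\begin{equation}\label{xstep}
x^{k+1}-z=P(y^k-z)-Pw^k.
\end{equation}
Adding $w^k$ to both sides and using the second relation, we get
\[
(y^{k+1}-z)+t_k(u^{k+1}-v)=P(y^k-z)+Qw^k.
\]
Take squared norms. By the Pythagorean theorem, the right side gives
$E_k(z,v)-\|Q(y^k-z)\|^2-\|Pw^k\|^2$. On the left, the two squares add up
to at least $E_{k+1}(z,v)$ because $t_k\ge t_{k+1}$, and the cross term is
at least $2t_kh(y^{k+1})$ by \eqref{sub} with $y=z$.
\end{proof}

The theorem of Yang \textit{et al.} follows by using this lemma twice.

\begin{theorem}\label{main}
If $\{\beta^k\}$ is nondecreasing and $\sum_{k=0}^\infty1/\beta^k=+\infty$,
then the SALM iterates $(\X^k,\Y_1^k,\dots,\Y_N^k)$ converge to an optimal
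solution of \eqref{split}.
\end{theorem}

\begin{proof}
Fix a KKT pair $(z,v)$; below, $h$ and $w^k$ always refer to this pair.
Summing the inequality of Lemma \ref{descent} shows that $\{(y^k,w^k)\}$ is
bounded, $Q(y^k-z)\to0$, $Pw^k\to0$ and $\sum_kt_kh(y^{k+1})<+\infty$.
As $\sum_kt_k=+\infty$, there is an infinite index set $J$ along which
$h(y^k)\to0$ and $(y^k,w^k)$ tends to some $(\hat y,\hat w)$. Thus
\begin{equation}\label{limit}
\hat y\in C,\qquad \hat w\in L^\perp,\qquad h(\hat y)=0.
\end{equation}

Fix $m\ge1$. For all $k\ge m$ and all $y$, \eqref{sub} and $h\ge0$ give
\[
\ip{w^k}{y-y^k}\le t_kh(y)\le t_mh(y).
\]
Letting $k\to\infty$ in $J$, we obtain
$\ip{\hat w/t_m}{y-\hat y}\le h(y)=h(y)-h(\hat y)$, which says that
\begin{equation}\label{family}
v^m:=v+\hat w/t_m\in\partial g(\hat y).
\end{equation}
By \eqref{limit} and \eqref{family}, $(\hat y,v^m)$ is a KKT pair. In
particular, $\hat y$ is optimal. Lemma \ref{descent} for this pair yields,
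for all $k\ge m$,
\[
\|y^k-\hat y\|^2\le E_k(\hat y,v^m)\le E_m(\hat y,v^m)
=\|y^m-\hat y\|^2+\|w^m-\hat w\|^2 .
\]
The right side tends to $0$ as $m\to\infty$ in $J$, so $y^k\to\hat y$.
Finally, \eqref{xstep} gives $x^{k}\to z+P(\hat y-z)=\hat y$.
\end{proof}

\begin{remark}
The proof in \cite{YHL} introduces an auxiliary multiplier sequence and
combines three monotonicity inequalities. It then estimates successive
differences, bounds the multipliers through the dual of the nuclear norm,
and estimates the objective values separately. None of these steps is
needed above. Its last step applies the monotonicity of the weighted
distance at a cluster point of the unscaled multipliers, without checking
that this point is a Lagrange multiplier. That step can be repaired by
treating bounded and unbounded $\{\beta^k\}$ separately. Here
\eqref{family} covers both cases.
\end{remark}

\begin{remark}
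By \eqref{xstep}, the two terms subtracted in Lemma \ref{descent} add up to
$\|x^{k+1}-y^k\|^2$. Apart from the term containing $h$, the lemma is
therefore a form of the known Douglas--Rachford estimate \cite[(17)]{LT}.
Its proof is short here because $C$ is affine.
\end{remark}

\begin{remark}
This section uses no special property of the nuclear norm. Let $g$ be any
proper lower semicontinuous convex function on a Euclidean space, let $C$
be an affine set, and suppose that a KKT pair exists. The same proof shows
that sequences $\{x^k\}$ and $\{y^k\}$ satisfying \eqref{iter} converge to
a common minimizer of $g$ over $C$, whenever $t_k>0$ is nonincreasing and
$\sum_kt_k=+\infty$. Lower semicontinuity gives $h(\hat y)=0$ in
\eqref{limit}. For example, $g$ may include the indicator function of a
nonnegativity constraint, whose subgradients are unbounded.
\end{remark}

\section{Conclusions}

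We proved the convergence theorem for SALM under its original conditions on
the penalty parameters, from arbitrary starting points. The descent
estimate is the Pythagorean theorem in the product space. The passage from
a subsequence to the whole sequence uses the exact multipliers
$v+\beta^m\hat w$. It would be interesting to know whether the same
construction removes the assumption of bounded subgradients for linearized
methods such as that of \cite{LLL}.

\end{document}
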